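# Finding the Smallest Credible Sets for Hierarchical Evidence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article gives an exact algorithm for finding a smallest set of possible answers that attains a prescribed degree of belief when hierarchical evidence is combined by Dempster's rule. The algorithm runs in quasi-polynomial time on every hierarchy, and in polynomial time when all the evidence is for or against singletons. Under the Satisfiability Hypothesis of Stearns and Hunt, no polynomial algorithm exists, even for hierarchies of logarithmic depth. Under that hypothesis, therefore, the problem is neither in P nor NP-hard. We also give a fully polynomial scheme for approximating the least doubt attainable by a set of given size.

## Introduction

Shafer and Logan [20] showed how to apply Dempster's rule exactly, with linearly many arithmetic operations, to evidence for and against the nodes of a diagnostic tree. Their algorithm replaced the approximation of Gordon and Shortliffe [7], and it led to the propagation of belief functions in Markov trees [21]. For unrestricted evidence the rule is #P-complete [16]. Pinto Prieto and de Haan [17] have studied how to recognize hierarchies within such evidence.

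These methods evaluate hypotheses that have been named in advance. They do not tell us which hypothesis to name. After several classes of diseases have been discredited, the best short list of diagnoses may be scattered over the tree, and there are exponentially many lists to consider.

Shafer and Logan saw this difficulty. In [20, Section 1.6] they raise the problem of finding the smallest sets with high belief, and they remark that it may call for a search strategy. They solve it when the evidence concerns singletons and is Bayesian. In their Section 2 they explain why a well supported set outside the tree should be brought to the user's attention.

In this article we solve the search problem for all hierarchical evidence. Its complexity turns out to be unusual. A simple algorithm solves it in quasi-polynomial time, whatever the shape of the tree and however great the conflict in the evidence. Yet a polynomial algorithm would decide the satisfiability of 3-CNF formulas with $m$ clauses in time $2^{O(\sqrt m)}$.

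Section 1 puts the combined belief function in a convenient form. Section 2 states the results and compares them with earlier work. Section 3 gives the algorithms. Section 4, the main part of the article, bounds the running time on trees of arbitrary depth. Section 5 proves the lower bound, and Section 6 discusses what remains open.

## 1. The Mathematics of Hierarchical Evidence

### 1.1. Dempster's rule

Let $\Theta$ be a frame with $n$ elements, which are the terminal nodes of a rooted tree. Every nonterminal node has at least two daughters. We identify a node with the set of elements at or below it, so that the root is $\Theta$.

For each node $v\ne\Theta$ we are given rationals $p_v,q_v\in[0,1)$ with $p_v+q_v\le1$. Independently of the other nodes, $v$ is *affirmed* with probability $p_v$, *denied* with probability $q_v$, and otherwise left alone. Let $S$ be the set of elements that lie in every affirmed node and in no denied node. Dempster's rule [19] gives

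$$\mathrm{Bel}(A)=\Pr[S\subseteq A\mid S\ne\emptyset].$$

This is the setting of [20, Section 3]. We call $1-\mathrm{Bel}(A)$ the *doubt* left by $A$.

### 1.2. Weights

Put $w_\Theta=1$, and for $v\neq\Theta$ put

$$b_v=\frac{q_v}{1-p_v},\qquad w_v=\frac{p_v}{1-p_v}\prod_{v\subsetneq x\subsetneq\Theta}\frac{1-q_x}{1-p_x}.$$

For a terminal node $\theta$, let $u_\theta(A)$ be 1 if $\theta\in A$ and 0 otherwise. Working upward, put

$$g_c=b_c+(1-b_c)u_c,\qquad u_v=\prod_{c\text{ daughter of }v}g_c,\qquad F_v=\sum_{x\subseteq v}w_xu_x. \tag{1}$$

The last sum is over the nodes at or below $v$. We write $F$ for $F_\Theta$.

**Lemma 1.1.** *For every $A\subseteq\Theta$,*

$$1-\mathrm{Bel}(A)=\frac{\sum_v w_v(1-u_v(A))}{\sum_v w_v(1-u_v(\emptyset))}.$$

*In particular, $\mathrm{Bel}$ is an increasing affine function of $F$.*

**Proof.** Let $\mathcal E_\Theta$ be the event that no node is affirmed. For $v\ne\Theta$, let $\mathcal E_v$ be the event that $v$ is affirmed, no ancestor of $v$ is denied, and every other affirmed node is an ancestor of $v$. These events are disjoint. If $S\neq\emptyset$, the affirmed nodes form a chain, and one of the events occurs. Moreover, $\Pr[\mathcal E_v]=w_v\prod_{x\neq\Theta}(1-p_x)$.

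Given $\mathcal E_v$, the nodes $x$ strictly below $v$ are denied independently with probabilities $b_x$, and $S$ consists of the elements of $v$ in none of these denied nodes. Hence $\Pr[S\subseteq A\mid\mathcal E_v]=u_v(A)$. Now divide $\Pr[S\not\subseteq A]$ by $\Pr[S\ne\emptyset]$. □

We will also need a converse. Suppose we prescribe weights $w_v\ge0$ with $w_\Theta=1$, numbers $b_\theta\in[0,1)$ at the terminal nodes, and $b_v=0$ elsewhere. A telescoping product shows that these values come from the evidence

$$p_v=w_v\Big/\sum_{x\supseteq v}w_x,\qquad q_v=b_v(1-p_v). \tag{2}$$

### 1.3. Binary trees

Inserting a node with $p=q=0$ does not change $\mathrm{Bel}$. By Kraft's inequality, the daughters $c$ of $v$ can be attached to $v$ through a binary tree of inserted nodes, with $c$ at distance at most $\lceil\log_2(|v|/|c|)\rceil$ from $v$. A tree of depth $d$ thus becomes a binary tree of depth at most $d+\log_2n$. In Sections 3 and 4 we assume that this has been done.

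### 1.4. Supermodularity

A function $f$ on a lattice is *supermodular* if $f(a\vee a')+f(a\wedge a')\ge f(a)+f(a')$. We use three elementary facts (cf. Topkis [24]).

- Nonnegative combinations of supermodular functions are supermodular.
- An increasing convex function of an increasing supermodular function is supermodular.
- If $f$ is increasing and supermodular, then $sf(a)$ is supermodular in the pair $(s,a)$ for $s\ge0$.

## 2. Shafer and Logan's Problem

We want a smallest set $A$ with $\mathrm{Bel}(A)\ge\alpha$. It suffices to find, for each $j$, a set of $j$ elements with greatest belief. The corresponding decision problem, CREDIBLE SET, asks whether some set of at most $j$ elements has belief at least $\alpha$. We write $N$ for the length of the input in bits.

**Theorem 2.1.** *There is a deterministic algorithm that, given hierarchical evidence, finds for every $j$ a set of $j$ elements with greatest belief. Its running time is*

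(a) *$n^{O(\log^6n)}N^{O(1)}$ on every tree;*

(b) *$n^{O(d+\log n)}N^{O(1)}$ on trees of depth $d$;*

(c) *$N^{O(1)}$ on trees of depth one, the case studied by Barnett* [1].

**Theorem 2.2.** *For every tree, every $j$, and every rational $\varepsilon\in(0,1]$, one can find in time polynomial in $N$ and $1/\varepsilon$ a set of $j$ elements whose doubt is at most $1+\varepsilon$ times the least possible for that size.*

**Theorem 2.3.** *Given a graph with $\nu$ vertices and an integer $k\ge3$, one can construct in time $(2^k\nu)^{O(1)}$ an instance of* CREDIBLE SET *whose answer is yes if and only if the graph has a clique of size $k$. The tree has depth at most $2\log_2n$, and its negative evidence bears only on singletons.*

We use the Satisfiability Hypothesis of Stearns and Hunt [22] in the following form: for no $\delta>0$ can the satisfiability of 3-CNF formulas with $m$ clauses be decided in time $2^{O(m^{1-\delta})}$. We do not assume the stronger Exponential Time Hypothesis.

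**Corollary 2.4.** CREDIBLE SET *is in NP. Under the Satisfiability Hypothesis it is neither in P nor NP-hard. Under the same hypothesis it has no algorithm with running time $N^{O((\log N)^{1-\delta})}$, for any $0<\delta\le1$, even on trees of depth at most $2\log_2n$.*

**Proof.** Lemma 1.1 gives membership in NP. If the problem were NP-hard, Theorem 2.1(a) would decide satisfiability in quasi-polynomial time.

Given a formula with $m$ clauses, divide the clauses into $k=\lceil\sqrt m\rceil$ groups of at most $k$. Make a vertex for each group and each assignment to its variables that satisfies it. Join compatible assignments from different groups. The graph has at most $k8^k$ vertices, and it has a $k$-clique exactly when the formula is satisfiable. Theorem 2.3 produces an instance with $N=2^{O(k)}$, on which the supposed algorithm would take time $2^{O(m^{1-\delta/2})}$. □

On trees of logarithmic depth, the bound $N^{O(\log N)}$ of Theorem 2.1(b) is therefore nearly optimal under this hypothesis.

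Our problem is a case of minimizing a submodular function, the plausibility, under a size constraint. For functions given by an oracle this is hard even to approximate [23], although optimal sets for certain sizes can be found efficiently [14].

The closest precedent for part (b) is Gusfield's bound for parametric shortest paths [8], which Nikolova et al. [15] used for stochastic routing. Part (c) uses the two-parameter method of Hassin and Tamir [9]. Theorem 2.2 uses standard rounding, as in the treatment of influence on trees in [2]. The recursion in Section 5, which triples a structure in order to gain one digit, is inspired by the parametric path constructions of Carstensen [3], Mulmuley and Shah [13], and Gajjar and Radhakrishnan [6]. Those constructions bound numbers of breakpoints and do not establish computational hardness.

Part (a) needs more than Gusfield's argument, because a piece in the middle of a deep tree interacts with the rest through two real parameters of its own.

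## 3. The Search Algorithm

### 3.1. Exact search

Fix a node $v$ and a size $j$. Each $j$-element set $A\subseteq v$ determines a line

$$\lambda\mapsto F_v(A)+\lambda u_v(A).$$

Call one of these lines *exposed* if it lies strictly above all the other distinct lines at some $\lambda>0$. The algorithm stores a list $L(v,j)$ containing one set for each exposed line. By continuity, the list contains a maximizing set for every $\lambda\ge0$.

The lists at terminal nodes are trivial. If $v$ has daughters $c$ and $c'$, we form all unions of a member of $L(c,i)$ with a member of $L(c',j-i)$, for all $i$. We then compute the upper envelope of their lines and retain the exposed ones. At the root we output the member of $L(\Theta,j)$ with greatest $F$.

To see that nothing is lost, write

$$F_v+\lambda u_v=F_c+F_{c'}+(\lambda+w_v)g_cg_{c'}. \tag{3}$$

When $A\cap c'$ is fixed, this is a constant plus $F_c+\lambda'u_c$ for some $\lambda'\ge0$. So $A\cap c$ can be replaced without loss by a listed set of the same size. The same can then be done for $A\cap c'$.

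The quantities in (1) are multilinear in the $b_x$ and $w_x$, so all the numbers have $N^{O(1)}$ bits. The running time is therefore polynomial in $N$ and the length of the longest list. To prove Theorem 2.1 it remains to bound that length.

Call $A\subseteq v$ a *winner* if, for some $\lambda>0$, it is the only set of its size that maximizes $F_v+\lambda u_v$. It suffices to count winners after a small perturbation of the $w_x$ and $b_x$ in which the terminal weights are generic. Indeed, fix a witness $\lambda$ for each exposed line. After the perturbation the maximizing set at this $\lambda$ is unique, and it is one of the sets that originally gave that line.

### 3.2. Shallow trees

Fix $i$, and consider pairs from $L(c,i)\times L(c',j-i)$. Among members of one list with the same value of $g$, keep only one with greatest $F$. Order each list by $g$. For a pair $a$, write $\pi(a)=g_cg_{c'}$ and $H_t(a)=F_c+F_{c'}+t\pi(a)$.

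For each $t>0$, choose among the maximizers of $H_t$ one with greatest $g_c+g_{c'}$. If $a$ and $a'$ are chosen at $t<t'$, then

$$\begin{aligned}&H_t(a\wedge a')+H_{t'}(a\vee a')-H_t(a)-H_{t'}(a')\\&\quad=t[\pi(a\wedge a')+\pi(a\vee a')-\pi(a)-\pi(a')]+(t'-t)[\pi(a\vee a')-\pi(a')]\ge0.\end{aligned}$$

So $a\vee a'$ maximizes $H_{t'}$, and hence equals $a'$. The chosen pairs therefore form a chain, which has at most $|L(c,i)|+|L(c',j-i)|$ members.

By (3), every exposed line at $v$ comes from one of these chains, and there are at most $n+1$ values of $i$. A list at height $h$ thus has at most $(2n+2)^h$ members. With Section 1.3, this proves Theorem 2.1(b).

### 3.3. Barnett's case

If the original tree has depth one, the objective at any nonterminal node is

$$\sum_{\theta\in A}w_\theta+(\lambda+w_v)\prod_{\theta\in v\setminus A}b_\theta.$$

Perturb the terminal data only, making each $b_\theta$ positive. The product is then the exponential of a sum. Replacing the exponential by its tangent at a winner $A$, we see that $A$ is the only set of its size maximizing

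$$\sum_{\theta\in A}(w_\theta-s\log b_\theta)$$

for some $s>0$, and hence for all nearby $s$. Apart from crossing points, the summands take at most $\binom n2+1$ different orders as $s$ varies. So there are $O(n^2)$ winners of each size. This proves Theorem 2.1(c).

### 3.4. Approximate search

Put $h_v=1-u_v$ and $C_v=\sum_{x\subseteq v}w_xh_x$. By Lemma 1.1, doubt is proportional to $C_\Theta$. Let $\rho=1+\varepsilon/(2n)$.

We form unions as before but prune differently. For each size, we keep a set with least $C_v$ among those with $h_v=0$, and one with least $C_v$ in each range $\rho^{-i-1}<h_v\le\rho^{-i}$. A positive $h_v$ is at least the product of all the nonzero numbers $1-b_x$. So the number of ranges is polynomial in $N$ and $1/\varepsilon$.

We have $h_v=\phi((1-b_c)h_c,(1-b_{c'})h_{c'})$, where $\phi(a,a')=a+a'-aa'$. On $[0,1]^2$ this function is increasing, and increasing its arguments by factors of at most $\kappa\ge1$ increases it by a factor of at most $\kappa$. Also $C_v=C_c+C_{c'}+w_vh_v$.

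By induction on the height $h$ of $v$, every $A\subseteq v$ is matched by a stored set of the same size whose $h_v$ and $C_v$ are at most $\rho^h$ times those of $A$. Since $\rho^n\le1+\varepsilon$, Theorem 2.2 follows.

## 4. The Interaction of Distant Parts of a Tree

We now show that there are only $n^{O(\log^6n)}$ winners at any node. The idea is to regard different parts of the tree as traders competing for the $j$ places in $A$. A winner admits no profitable trade, and this forces most parts to respect a common list of prices. Given the prices, each part has few options. Although the price of $\sigma$ places need not be proportional to $\sigma$, the prices can be described by few real parameters.

Fix a node and call it the root, $o$. We may assume that $n$ is large. After perturbation, $w_x>0$ and $0<b_x<1$ for all $x$. (The value of $b_o$ is immaterial.) Put $y_x=\log g_x$. If $x$ has daughters $c$ and $c'$, put $z_x=y_c+y_{c'}$. Then

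$$u_x=e^{z_x},\qquad y_x=\psi_x(z_x),\qquad\text{where }\ \psi_x(z)=\log(b_x+(1-b_x)e^z).$$

The function $\psi_x$ is increasing and convex. By induction, $y_x$, $u_x$, and $F_x$ are increasing supermodular functions of $A$.

### 4.1. Segments

A *closed segment* consists of a node $v$ and all the nodes below it. An *open segment* is given by a downward path $v_0,\dots,v_m$ with $m\ge1$. It consists of the nodes at or below $v_0$ that are not at or below $v_m$. We write $c_i$ for the sister of $v_i$, so that the terminal nodes of the open segment are the elements of $c_1\cup\dots\cup c_m$. A *subset* of a segment always means a set of its terminal nodes.

Let $X$ be a subset of an open segment $P$. Treat $y=y_{v_m}$ as a free real variable and compute upward. For $s>0$ we obtain

$$G_X(s,y):=sy_{v_0}+\sum_{x\in P}w_xu_x=s\log(a_1+a_2e^y)+a_3+a_4e^y, \tag{4}$$

where the $a_i$ depend only on $P$ and $X$, and $a_1,a_2,a_4>0$. For $s,t>0$ define

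$$E_X(s,t)=\min_y\,[G_X(s,y)-ty].$$

The minimum exists because the bracket tends to infinity in both directions. For a closed segment with top $v$, define $E_X(s,t)=sy_v(X)+F_v(X)$.

**Lemma 4.1.** *Suppose $A$ is a winner and $P_1,\dots,P_h$ are segments, no two of which share a node. There are $s_i,t_i>0$ such that*

$$\sum_i\,[E_{X_i}(s_i,t_i)-E_{A\cap P_i}(s_i,t_i)]<0$$

*whenever the sets $X_i\subseteq P_i$ have the same total size as the sets $A\cap P_i$ and are not all equal to them.*

**Proof.** Let $A$ win at $\lambda$. The term $\lambda u_o$ is a convex function of $y_o$. Let $s_o>0$ be its derivative at the value given by $A$. Working downward, give both daughters of $x$ the number

$$s_x^{\downarrow}=s_x\psi_x'(z_x)+w_xe^{z_x},$$

again evaluated at $A$. For every set, the objective $F_o+\lambda u_o$ equals

$$[\lambda u_o-s_oy_o]+\sum_{x\text{ nonterminal}}[s_x\psi_x(z_x)+w_xe^{z_x}-s_x^\downarrow z_x]+\sum_{x\text{ terminal}}[s_xy_x+w_xu_x].$$

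The first bracket and the nonterminal brackets are convex functions of one variable, each minimized at the value given by $A$.

The brackets belonging to an open segment add up to $G_X(s_{v_0},y_{v_m})-s_{v_m}y_{v_m}$. This is at least $E_X(s_{v_0},s_{v_m})$. Equality holds at $A$, since varying $y_{v_m}$ cannot lower any bracket there. The brackets of a closed segment with top $v$ add up to $E_X(s_v,t)$, for any $t$.

Now replace each $A\cap P_i$ by $X_i$. No bracket outside the segments decreases. So the change in the objective is at least the sum in the statement. That change is negative, because $A$ is a winner. □

### 4.2. Stable sets

A *price list* is a real function $\mu$ on $\{-n,\dots,n\}$ with $\mu(-\sigma)=-\mu(\sigma)$.

Let $\mathcal C$ be a collection of subsets of a segment $P$. A *stretch* of an open segment is a union of consecutive $c_i$. The only stretch of a closed segment is the set of all its terminal nodes. A *neighbor* of $X\in\mathcal C$ is a set $Y\ne X$ obtained by choosing $X'\in\mathcal C$ and a stretch $J$, and then either deleting $(X\setminus X')\cap J$ or adding $(X'\setminus X)\cap J$. Neighbors need not belong to $\mathcal C$.

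We call $X$ *$\mu$-stable* if there exist $s,t>0$ such that

$$E_Y(s,t)-E_X(s,t)<\mu(|Y|-|X|)\quad\text{for every neighbor }Y\text{ of }X. \tag{5}$$

**Lemma 4.2.** *For each $\mu$, at most $(n+1)^3$ members of $\mathcal C$ are $\mu$-stable.*

**Proof.** Let $X$ and $X'$ be stable, with witnesses $(s,t)$ and $(s',t')$. Let $D=(X\setminus X')\cap J$ for a stretch $J$. If

$$E_{X\setminus D}(s,t)+E_{X'\cup D}(s',t')\ge E_X(s,t)+E_{X'}(s',t'), \tag{6}$$

then $D$ is empty. Otherwise we could add two instances of (5), whose right sides cancel, and contradict (6).

If $P$ is closed, we may assume $s\le s'$. Supermodularity gives (6) with $D=X\setminus X'$. So there is at most one stable set of each size.

Suppose $P$ is open. For $a,a'>0$ and $1\le i\le m$, put

$$\kappa_i(a,a')=\min_z\,[a\psi_{v_{i-1}}(z)+w_{v_{i-1}}e^z-a'z].$$

The minimizing $z$ solves $a\psi_{v_{i-1}}'(z)+w_{v_{i-1}}e^z=a'$, so it decreases as $a$ increases. Since $\partial\kappa_i/\partial a'=-z$, the function $\kappa_i$ is supermodular. For a positive sequence $\mathbf s=(s_0,\dots,s_m)$, it follows that

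$$\Lambda(X,\mathbf s)=\sum_{i=1}^m\,[\kappa_i(s_{i-1},s_i)+s_iy_{c_i}(X)+F_{c_i}(X)]$$

is supermodular in $(X,\mathbf s)$.

If we evaluate the bracket defining $\kappa_i$ at $z=y_{v_i}+y_{c_i}$ instead of minimizing it, the sum telescopes to $G_X(s_0,y)-s_my$. Hence

$$E_X(s_0,s_m)\ge\Lambda(X,\mathbf s). \tag{7}$$

For given end values $s$ and $t$, some sequence attains equality. To obtain it, take the minimizing $y$ in the definition of $E_X(s,t)$, set $s_0=s$, and put

$$s_i=s_{i-1}\psi_{v_{i-1}}'(z_{v_{i-1}})+w_{v_{i-1}}e^{z_{v_{i-1}}}.$$

Every bracket is then at its minimum, and the chain rule gives $s_m=\partial G_X/\partial y=t$. Choose such sequences $\mathbf s$ and $\mathbf s'$ for $X$ and $X'$.

Let $I$ be the smallest interval of indices containing every $i$ with $s_i\le s_i'$. On $I$, replace the two pairs $(X\cap c_i,s_i)$ and $(X'\cap c_i,s'_i)$ by their meet and their join, respectively. (Take $c_0=\emptyset$.) Neither sequence changes at the ends of $I$. So the terms $\kappa_i$ crossing those ends are unchanged, as are the end values of the whole sequences.

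By supermodularity, the sum of the two values of $\Lambda$ does not decrease. By (7) we obtain (6). Thus $X\cap c_i\subseteq X'\cap c_i$ for $i\in I$. Symmetrically, the reverse inclusion holds whenever $s_i\ge s_i'$.

We may assume $s_0\le s_0'$, so that $I=\{0,\dots,q\}$ for some $q$. Every term of

$$\sum_i\,(i-q-\tfrac12)\,(|X\cap c_i|-|X'\cap c_i|)$$

is then nonnegative, and the sum vanishes only if $X=X'$. So a stable set is determined by the two integers $|X|\le n$ and $\sum_i i\,|X\cap c_i|\le n^2$. □

### 4.3. Prices

A *market* consists of finitely many traders, each with between 1 and $n$ *offers*. An offer is a pair $(\sigma,\omega)$, where $\sigma$ is a nonzero integer, $|\sigma|\le n$, and $\omega$ is real. The market is *sound* if every nonempty selection of offers from different traders with $\sum\sigma=0$ has $\sum\omega<0$.

A price list *satisfies* an offer if $\omega\le\mu(\sigma)$. It satisfies a trader if it satisfies all that trader's offers.

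**Lemma 4.3.** *There are integers $K=O(\log n\log\log n)$ and $r=O(K\log n)$, and a collection $\mathcal L$ of $2^{O(r^2)}$ linear maps from $\mathbb R^r$ to price lists, all depending only on $n$, with the following property. In every sound market with at least $20K$ traders, some price list in the range of one of the maps satisfies at least half the traders.*

The proof borrows two devices from learning theory: prediction by halving (see [12]) and boosting [4]. It also uses Sauer's lemma [18]: a subset of $\{-1,1\}^K$ that does not realize all sign patterns on any $\ell$ coordinates has at most $(K+1)^\ell$ members.

**Proof.** Choose $\ell=O(\log n)$ with $2^\ell>\ell n+1$, and $K=O(\ell\log\ell)$ with $\ell\log_2(K+1)\le K/20$.

*Step 1: few sign patterns are sound.* Consider pairs $(\sigma_i,\pi_i)$, $1\le i\le K$, with $1\le\sigma_i\le n$. Let $\Pi$ be the set of sign vectors $e$ for which the offers $(e_i\sigma_i,e_i\pi_i)$, one per trader, form a sound market.

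Among any $\ell$ indices, two different subsets have the same sum of $\sigma_i$. This gives a relation $\sum\pm\sigma_i=0$ on a nonempty subset of those indices. The signs of this relation and their opposites cannot both extend to members of $\Pi$, for $\sum\pm\pi_i$ would be both negative and positive. Hence $|\Pi|\le(K+1)^\ell$.

*Step 2: predicting a price.* Fix an index $i$, the pairs other than the $i$th, and signs $e_1,\dots,e_{i-1}$. Put a variable pair $(\sigma,\pi)$ in position $i$. Let $N^\pm(\sigma,\pi)$ count the members of the resulting $\Pi$ that begin with the given signs and have sign $\pm$ in position $i$. Then $N^+$ is nonincreasing in $\pi$, and $N^-$ is nondecreasing. For $\sigma>0$ define

$$\mu^{(i)}(\sigma)=\sup\{\pi:N^+(\sigma,\pi)>N^-(\sigma,\pi)\},$$

allowing infinite values for the moment, and extend $\mu^{(i)}$ to an odd function.

Now take $K$ offers $(e_i\sigma_i,e_i\pi_i)$ from different traders of our market, so that $e\in\Pi$. Suppose $\mu^{(i)}$ fails to satisfy the $i$th offer. If $e_i=1$, then $\pi_i>\mu^{(i)}(\sigma_i)$, and so $N^+\le N^-$ at $(\sigma_i,\pi_i)$. If $e_i=-1$, then $\pi_i<\mu^{(i)}(\sigma_i)$, and so $N^-<N^+$. In either case, revealing $e_i$ at least halves the number of members of $\Pi$ that agree with the revealed signs. So there are at most $\log_2|\Pi|\le K/20$ failures.

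*Step 3: satisfying most offers.* Give each trader a probability distribution on its offers. Draw $K$ different traders in random order, and draw one offer from each. By Step 2, there are an index $i$ and an outcome of the other $K-1$ draws for which the conditional probability of failure at $i$ is at most $1/20$.

That outcome fixes $\mu^{(i)}$, and it leaves the $i$th trader uniformly distributed among those remaining. Call the probability of a trader's unsatisfied offers its *loss*. Since the other draws use at most one twentieth of the traders, the average loss under $\mu^{(i)}$ is at most $1/10$. We may replace infinite prices by $\pm\Omega$, where $\Omega$ exceeds every $|\omega|$ in the market, without increasing any loss.

*Step 4: satisfying whole traders.* Give every offer weight 1. Let $T$ be the least odd integer exceeding $7\ln n$. In each of $T$ rounds, apply Step 3 with each trader's probabilities proportional to its weights, and then double the weights of the unsatisfied offers.

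At least half the traders have total loss at most $T/5$. The final total weight of such a trader is at most $ne^{T/5}<2^{T/2}$. So each of its offers is satisfied in a majority of the rounds. The coordinatewise median of the $T$ price lists therefore satisfies this trader.

*Step 5: describing the prices.* Take as parameters $\Omega$ and the numbers $\pi_i$ fixed in the $T$ rounds. There are at most $r=TK+1$ of them. Consider the linear forms $\pm\Omega$ and, for each round, all combinations of that round's $\pi_i$ with coefficients $0,\pm1$.

The counts $N^\pm$ can change only where $\pi$ equals one of these forms. So each coordinate of the median list is one of the forms. Which form it is depends only on the weak ordering of the forms and on the indices, sizes, and signs fixed in the rounds.

There are at most $T3^K+2$ forms. Since $H$ linear functions on $\mathbb R^r$ have at most $(2H+1)^r$ sign patterns, the forms have $2^{O(rK)}$ weak orderings. The discrete data have $2^{O(r\log n)}$ values. Each combination determines one linear map, and these maps make up $\mathcal L$. □

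### 4.4. A counting lemma

Call a subset of Euclidean space *definable* if it is described by a first-order formula over the reals using addition, multiplication, order, and the exponential function. We use three published facts.

1. Every definable set is a projection of the zero set of a polynomial in $x_1,\dots,x_q,e^{x_1},\dots,e^{x_q}$, for some $q$ (Wilkie [27]).
2. Every definable set is a finite Boolean combination of closed definable sets. The fibers in $\mathbb R$ of a definable subset of $\mathbb R\times\mathbb R^c$ are unions of boundedly many points and intervals ([27] with [25, Chapter 3]).
3. For polynomials of bounded degree, the zero sets in the first fact have $2^{O(q^2)}$ connected components (Khovanskii [11]; see also [5]).

The next proof follows the method of Warren [26] and of Karpinski and Macintyre [10].

**Lemma 4.4.** *Fix a definable set $Z\subseteq\mathbb R^2\times\mathbb R^c$. Consider at most $m$ statements about $\tau\in\mathbb R^r$, each of the form*

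$$\exists s,t\ \ \bigwedge_i\ (s,t,T_i\tau)\in Z,$$

*with its own collection of at most $m$ affine maps $T_i$. As $\tau$ varies, the statements take at most $(m+1)^{O(r)}2^{O(r^2)}$ vectors of truth values. The constants depend only on $Z$.*

**Proof.** We first remove the quantifiers. By the second fact, the boundary points of a fiber in $\mathbb R$ are among the values of finitely many definable functions of its parameters. If finitely many fibers have a common point, they have one that is either the average of two such values or one such value plus or minus 1.

So an existentially quantified conjunction of $m$ conditions is equivalent to a disjunction of $O(m^2)$ conjunctions of $m$ conditions. Each new condition involves the parameters of only three old ones. Apply this to $t$, and then to $s$ in each disjunct. Our statements become Boolean combinations of $m^{O(1)}$ conditions $T\tau\in Z'$, where $T$ is affine and $Z'$ belongs to a finite collection depending only on $Z$. By the second fact we may take the sets $Z'$ to be closed.

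It now suffices to count the truth vectors of $m'$ conditions $T_i\tau\in Z'$, for one closed nonempty $Z'$. Choose one point $\tau$ for each truth vector. Put $f_i(\tau)=\mathrm{dist}(T_i\tau,Z')$, and choose $\eta_i>0$ below all the positive values of $f_i$ at the chosen points. The chosen points then give distinct strict sign patterns of the functions $f_i-\eta_i$.

A Lipschitz image of $\mathbb R^r$ in $\mathbb R^{r+1}$ has measure zero. So we can choose the $\eta_i$ in such a way that no $r+1$ of the equations $f_i=\eta_i$ have a common solution.

Fix one of the strict sign patterns. Among the points satisfying its inequalities weakly, take one at which the set $I$ of equalities is maximal. Then $|I|\le r$. Consider the connected component of this point in

$$V_I=\{\tau:f_i(\tau)=\eta_i\text{ for all }i\in I\}.$$

The part of the component on which the other inequalities hold strictly is relatively open. It is also closed, by the maximality of $I$, so it is the whole component. The pattern is therefore determined by $I$, the signs on $I$, and a component of $V_I$.

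Apply the first fact to the fixed set $\{(x,\eta):\mathrm{dist}(x,Z')=\eta\}$, once for each $i\in I$. Adjoin the linear equations $x=T_i\tau$ and $\eta=\eta_i$ for each copy, and add the squares of all the equations. This exhibits $V_I$ as a projection of a zero set of bounded degree in $O(r)$ variables and their exponentials. By the third fact, $V_I$ has $2^{O(r^2)}$ components. So there are at most $(2m'+1)^r2^{O(r^2)}$ patterns. □

### 4.5. Complexity analysis

A segment with $L\ge2$ terminal nodes contains at most five node-disjoint segments that partition its terminal nodes and have at most $L/2$ terminal nodes each.

- For a closed segment, take the lowest node $x$ with $|x|>L/2$. Use the closed segments at its two daughters and the open segment above $x$, if there is one.
- For an open segment, choose $i$ so that $c_1\cup\dots\cup c_{i-1}$ and $c_{i+1}\cup\dots\cup c_m$ both have at most $L/2$ elements. Use the corresponding open segments, if they are nonempty, and the closed segment at $c_i$. Divide the latter as in the first case unless it is a singleton.

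Start with the whole subtree at $o$ and divide repeatedly, carrying along segments that have only one terminal node. We obtain $O(\log n)$ *generations*. Each consists of node-disjoint segments that partition the terminal nodes.

A *catalog* for a generation assigns to each of its segments $P$ a list of at most $n^4$ subsets. It *covers* $A$ if $A\cap P$ is listed for every $P$. In the last generation, one catalog covers every set.

**Lemma 4.5.** *The winners covered by one catalog for a generation can be covered by $2^{O(r^2\log n)}$ catalogs for the preceding generation.*

**Proof.** For each segment $P$ of the preceding generation, let $\mathcal C_P$ consist of all unions of listed sets, one from each piece of $P$. Then $|\mathcal C_P|\le n^{20}$. A price list determines a *selection*, namely the stable members of all the collections $\mathcal C_P$.

Fix a map in $\mathcal L$, so that $\mu$ is linear in $\tau\in\mathbb R^r$. By (4), each inequality in (5) is a fixed definable condition on $s$, $t$, boundedly many constants, and one coordinate of $\mu$. There is one such condition for open segments and one for closed segments. The numbers of sets and of neighbors are polynomial in $n$. By Lemma 4.4, the maps in $\mathcal L$ together produce only $2^{O(r^2)}$ selections.

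Now let $A$ be a covered winner. Take the numbers $s,t$ that Lemma 4.1 supplies for each segment. Make $P$ a trader with one offer $(\sigma,\omega)$ for each attainable nonzero change of size $\sigma$, where

$$\omega=\zeta+\max\{E_Y(s,t)-E_{A\cap P}(s,t):Y\subseteq P,\ |Y|=|A\cap P|+\sigma\}.$$

By Lemma 4.1 the market is sound for sufficiently small $\zeta>0$. If $\mu$ satisfies $P$, then $A\cap P$ is a $\mu$-stable member of $\mathcal C_P$.

Apply Lemma 4.3, remove the satisfied traders, and repeat. After at most $\log_2n+1$ applications, fewer than $20K$ traders remain. Form a catalog by uniting the selections of the price lists used and adding $A\cap P$ for each remaining $P$. It covers $A$. By Lemma 4.2, its lists have at most $(\log_2n+1)(n+1)^3+1\le n^4$ members.

There are $2^{O(r^2\log n)}$ choices for the selections and $n^{O(K)}$ choices for the additions. □

Applying Lemma 4.5 through all the generations, we cover every winner with $2^{O(r^2\log^2n)}$ catalogs for the first generation. Each of these lists at most $n^4$ sets. Since $r=O(\log^2n\log\log n)$, the number of winners is $n^{O(\log^6n)}$. This completes the proof of Theorem 2.1.

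## 5. Why Polynomial Time Is Not to Be Expected

We prove Theorem 2.3 by way of an intermediate problem. A *block problem* consists of a rooted tree whose terminal nodes $a$, called blocks, take integer values $x_a\in[-R,R]$. Write $X(v)$ for the sum of the values at or below $v$. The task is to maximize

$$\Phi=\sum_af_a(x_a)+\sum_v\gamma_vX(v)^2+\Big(\sum_a\beta_ax_a\Big)^2. \tag{8}$$

The $f_a$ are arbitrary rational tables, and the $\beta_a$ are arbitrary rationals. The middle sum is over nodes other than the root, and we require rational $\gamma_v\ge0$.

### 5.1. Encoding a clique

Number the vertices $0,\dots,\nu-1$, give vertex $i$ the *code* $2\nu i^2+i$, and put $R=2\nu^3$. The difference of the codes of $i$ and $i'$ determines $i-i'$ by reduction modulo $2\nu$, and then determines $i^2-i'^2$. So a nonzero difference identifies the ordered pair. Let $\Delta$ be the set of differences of codes of adjacent vertices.

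We define trees $Q_t^\sigma$ for $1\le t\le k$ and $\sigma=\pm1$. Each has a distinguished block $a$, its *head*. We say that $a$ has *level* $t$ and *digit* $z_a=\sigma x_a$.

The tree $Q_1^\sigma$ consists of its head alone. For $t\ge2$, put $V_0(a)=a$. For $r=1,\dots,t$, create a node $V_r(a)$ with the following daughters:

- the node $V_{r-1}(a)$;
- a fresh copy of $Q_r^{-\sigma}$, if $r<t$;
- a fresh copy of $Q_{r-1}^{\sigma}$, if $r>1$.

The top of $Q_t^\sigma$ is $V_t(a)$. By induction, $Q_t^\sigma$ has $3^{t-1}$ blocks and height at most $2(t-1)$.

The root of our block problem has a daughter $W_{rt}$ for each pair $1\le r<t\le k$. The daughters of $W_{rt}$ are a copy of $Q_t^{+}$ with head $a_{rt}$, a copy of $Q_r^-$, and one further block. This block has no level, and we call its value $y_{rt}$. Let $M\le k^23^k$ be the total number of blocks, and put $U=MR$. Then $|X(v)|\le U$ for every node.

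Call a level *unanimous* if all its blocks have the same digit. Suppose levels $1,\dots,r$ are unanimous, with digits $z_1,\dots,z_r$. Copies of opposite sign cancel, so by induction every copy of $Q_i^\sigma$ with $i\le r$ has sum $\sigma z_i$. For a block $a$ of level greater than $r$ and sign $\sigma$, it follows that

$$X(V_r(a))=\sigma(z_a-z_r). \tag{9}$$

Write $\langle\cdot\rangle_t$ for the average over blocks of level $t$, and $\mathbf 1[\cdot]$ for an indicator. Put $\varepsilon=(kUM)^{-2}$ and $\delta=\varepsilon^{2k+1}/2$. Define $\Phi=\Phi_0+\delta\Phi_1$, where

$$\Phi_0=\Big(\sum_t\varepsilon^t\langle z_a\rangle_t\Big)^2+\sum_{r<t}\varepsilon^{r+t}\langle X(V_r(a))^2\rangle_t-\Big(\sum_r\varepsilon^r\Big)\sum_t\varepsilon^t\langle z_a^2\rangle_t,$$

$$\Phi_1=\sum_{r<t}\Big(X(W_{rt})^2-2y_{rt}^2-2X(V_r(a_{rt}))^2-\mathbf 1[y_{rt}\notin\Delta]\Big)-\sum_{a\text{ with a level}}\mathbf 1[z_a\text{ is not a code}].$$

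This has the form (8). In particular, the coefficient of $X(V_r(a_{rt}))^2$ is at least $\varepsilon^{2k}/M-2\delta\ge0$.

**Lemma 5.1.** *The maximum of $\Phi$ is nonnegative if and only if the graph has a $k$-clique.*

**Proof.** Expanding, we have

$$\Phi_0=-\sum_t\varepsilon^{2t}\big(\langle z_a^2\rangle_t-\langle z_a\rangle_t^2\big)+\sum_{r<t}\varepsilon^{r+t}T_{rt},$$

where

$$T_{rt}=2\langle z_a\rangle_r\langle z_a\rangle_t-\langle z_a^2\rangle_r-\langle z_a^2\rangle_t+\langle X(V_r(a))^2\rangle_t.$$

The first three terms of $T_{rt}$ have a nonpositive sum, so $T_{rt}\le U^2$. By (9), $T_{rt}=0$ whenever levels $1,\dots,r$ are unanimous.

Suppose $l$ is the first level that is not unanimous. Its digits are integers, so their variance is at least $M^{-2}$. Therefore

$$\Phi_0\le-\frac{\varepsilon^{2l}}{M^2}+\frac{k^2U^2}{2}\varepsilon^{2l+1}=-\frac{\varepsilon^{2l}}{2M^2}.$$

Since $\delta\Phi_1\le\delta k^2U^2/2=\varepsilon^{2k}/(4M^2)$, we have $\Phi<0$.

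If all levels are unanimous, then $\Phi_0=0$. The three quadratic terms of $\Phi_1$ for the pair $r,t$ add up to $-(z_t-z_r-y_{rt})^2$. So $\Phi\le0$, with equality exactly when every digit is a code and $y_{rt}=z_t-z_r\in\Delta$ for every pair. This can be arranged exactly when there is a $k$-clique. □

### 5.2. From blocks to elements

Give each block $a$ exactly $2R$ terminal daughters. Let $\Theta_0$ be the set of these $m=2RM$ elements. A set $B\subseteq\Theta_0$ represents the values $x_a=|B\cap a|-R$.

To represent a table $f_a$, put $\gamma=2\max|f_a|$. The function $f_a(i-R)-\gamma i^2$ is concave on $0\le i\le2R$. Assign its successive increments to the daughters $\theta$ of $a$ as numbers $c_\theta$. These increments are nonincreasing, so

$$\max_{|B\cap a|=i}\Big[f_a(-R)+\sum_{\theta\in B\cap a}c_\theta+\gamma|B\cap a|^2\Big]=f_a(i-R).$$

Make this substitution in (8), and expand the shifts by $R$. Then multiply by the square of a common denominator. We obtain a function

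$$\Psi(B)=c_0+\sum_{\theta\in B}c_\theta+\sum_v\gamma_v|B\cap v|^2+\Big(\sum_{\theta\in B}\beta_\theta\Big)^2$$

with new coefficients, all integers, and with $\gamma_v\ge0$. The middle sum is over nonterminal nodes other than the root. The maximum of $\Psi$ is nonnegative if there is a $k$-clique, and at most $-1$ otherwise.

### 5.3. From elements to evidence

Add $m$ further terminal daughters to the root, with $c_\theta=\beta_\theta=0$. This gives a frame $\Theta$ with $n=2m$ elements. As $A$ ranges over the sets of size $m$, its complement $B$ meets $\Theta_0$ in every possible subset.

Choose an integer $H\ge\max(2,m,\sum|\beta_\theta|,\sum\gamma_v)$, and put $\eta=1/(16H^4)$ and $\xi=\eta^3$. At nonterminal nodes other than the root, set $b_v=0$ and $w_v=2\gamma_v\eta^{-2}$. Set also

$$w_\Theta=2\xi^{-2}(1-\eta)^{-m},\qquad b_\theta=(1-\eta)(1+\xi\beta_\theta),$$

$$w_\theta=w-c_\theta+\frac{2\beta_\theta}{\xi}-\beta_\theta^2-\Big(\frac2\eta+1\Big)\sum_{v\ni\theta}\gamma_v,$$

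where $w$ is large enough to make every $w_\theta$ positive. Notice that $0<b_\theta<1$.

**Lemma 5.2.** *There is a rational $F_0$, computable in polynomial time, such that $|F(A)-F_0-\Psi(B)|\le1/4$ whenever $|A|=m$ and $B=\Theta\setminus A$.*

**Proof.** By (1),

$$F(A)=\sum_{\theta\in A}w_\theta+\sum_{v\text{ nonterminal}}w_v\prod_{\theta\in B\cap v}b_\theta.$$

If $\tau=\sum|t_i|\le1$, then $\prod(1+t_i)$ differs from 1 by at most $2\tau$, and from its terms of degree at most two by at most $\tau^3$. So the root contributes

$$2\xi^{-2}+\sum_{\theta\in B}\Big(\frac{2\beta_\theta}{\xi}-\beta_\theta^2\Big)+\Big(\sum_{\theta\in B}\beta_\theta\Big)^2,$$

with error at most $2\xi H^3$. Any other nonterminal node $v$ contributes

$$\gamma_v\Big(2\eta^{-2}-\Big(\frac2\eta+1\Big)|B\cap v|+|B\cap v|^2\Big),$$

with error at most $2\gamma_v\eta^{-2}(2\xi H+\eta^3H^3)$. The errors total at most $4H^4\eta=1/4$.

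Finally, $\sum_{\theta\in A}w_\theta=\sum_{\theta\in\Theta}w_\theta-\sum_{\theta\in B}w_\theta$, and the last sum cancels the unwanted linear terms. The lemma holds with

$$F_0=\sum_{\theta\in\Theta}w_\theta-mw-c_0+2\xi^{-2}+2\eta^{-2}\sum_v\gamma_v.\qquad\square$$

There is thus a $k$-clique exactly when some set of size $m$ has $F(A)\ge F_0-\frac12$. Divide all the weights and this threshold by $w_\Theta$. Obtain evidence from (2), and use Lemma 1.1 to translate the threshold into a level of belief $\alpha$. Since belief is monotone, allowing sets of size less than $m$ does not change the answer.

The frame has $n=4RM\le8\nu^3k^23^k$ elements, and all the numbers have $n^{O(1)}$ bits. The depth is at most $2k+1$, which is at most $2\log_2n$ because $n\ge8\cdot3^{k-1}$. Only singletons have $q_v>0$. This proves Theorem 2.3.

## 6. Generalizations and Open Questions

It matters that we measure a set by its number of elements. If the elements instead have costs written in binary, the search problem contains the knapsack problem. Indeed, with only positive evidence on singletons, $F$ is a constant plus an arbitrary nonnegative additive function. The argument of Section 4 loses its force at Step 1 of Lemma 4.3, where the sizes must be small.

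Two quantitative questions remain. First, for very deep trees we do not know whether the bound $n^{O(\log^6n)}$ can be lowered to $n^{O(\log n)}$. Second, for fixed depth $d\ge2$ we do not know whether polynomial time is possible, since the depth in Theorem 2.3 grows with $k$.

## REFERENCES

1. Barnett, J.A., Computational methods for a mathematical theory of evidence, in: *Proceedings IJCAI-81* (1981) 868–875.
2. Bharathi, S., Kempe, D. and Salek, M., Competitive influence maximization in social networks, in: *Proceedings WINE* (2007) 306–311.
3. Carstensen, P.J., The complexity of some problems in parametric linear and combinatorial programming, Doctoral Dissertation, University of Michigan, 1983.
4. Freund, Y., Boosting a weak learning algorithm by majority, *Information and Computation* **121** (1995) 256–285.
5. Gabrielov, A. and Vorobjov, N., Complexity of computations with Pfaffian and Noetherian functions, in: *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations* (Kluwer, 2004) 211–250.
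6. Gajjar, K. and Radhakrishnan, J., Parametric shortest paths in planar graphs, in: *Proceedings FOCS* (2019); arXiv:1811.05115.
7. Gordon, J. and Shortliffe, E.H., A method for managing evidential reasoning in a hierarchical hypothesis space, *Artificial Intelligence* **26** (1985) 323–357.
8. Gusfield, D., Sensitivity analysis for combinatorial optimization, Doctoral Dissertation, University of California, Berkeley, 1980.
9. Hassin, R. and Tamir, A., Maximizing classes of two-parameter objectives over matroids, *Mathematics of Operations Research* **14** (1989) 362–375.
10. Karpinski, M. and Macintyre, A., Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks, *Journal of Computer and System Sciences* **54** (1997) 169–176.
11. Khovanskii, A.G., *Fewnomials* (American Mathematical Society, 1991).
12. Littlestone, N., Learning quickly when irrelevant attributes abound, *Machine Learning* **2** (1988) 285–318.
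13. Mulmuley, K. and Shah, P., A lower bound for the shortest path problem, *Journal of Computer and System Sciences* **63** (2001) 253–267.
14. Nagano, K., Kawahara, Y. and Aihara, K., Size-constrained submodular minimization through minimum norm base, in: *Proceedings ICML* (2011).
15. Nikolova, E., Kelner, J.A., Brand, M. and Mitzenmacher, M., Stochastic shortest paths via quasi-convex maximization, in: *Proceedings ESA*, Lecture Notes in Computer Science **4168** (2006).
16. Orponen, P., Dempster's rule of combination is #P-complete, *Artificial Intelligence* **44** (1990) 245–253.
17. Pinto Prieto, D. and de Haan, R., Using hierarchies to efficiently combine evidence with Dempster's rule of combination, in: *Proceedings UAI*, PMLR **180** (2022) 1634–1643.
18. Sauer, N., On the density of families of sets, *Journal of Combinatorial Theory A* **13** (1972) 145–147.
19. Shafer, G., *A Mathematical Theory of Evidence* (Princeton University Press, 1976).
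20. Shafer, G. and Logan, R., Implementing Dempster's rule for hierarchical evidence, *Artificial Intelligence* **33** (1987) 271–298.
21. Shafer, G., Shenoy, P.P. and Mellouli, K., Propagating belief functions in qualitative Markov trees, *International Journal of Approximate Reasoning* **1** (1987) 349–400.
22. Stearns, R.E. and Hunt, H.B., III, Power indices and easier hard problems, *Mathematical Systems Theory* **23** (1990) 209–225.
23. Svitkina, Z. and Fleischer, L., Submodular approximation: sampling-based algorithms and lower bounds, *SIAM Journal on Computing* **40** (2011) 1715–1737.
24. Topkis, D.M., Minimizing a submodular function on a lattice, *Operations Research* **26** (1978) 305–321.
25. van den Dries, L., *Tame Topology and O-minimal Structures* (Cambridge University Press, 1998).
26. Warren, H.E., Lower bounds for approximation by nonlinear manifolds, *Transactions of the American Mathematical Society* **133** (1968) 167–178.
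27. Wilkie, A.J., Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *Journal of the American Mathematical Society* **9** (1996) 1051–1094.
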